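# k-Step Solution of ℓ₁-norm Minimization Problems Beyond the Square-Root Bottleneck When the Signal Is Random and Smoothly Distributed

Claude

*Autonomous unpublished manuscript*

## Abstract

The Homotopy method solves $\min\|x\|_1$ subject to $y=Ax$ by following a polygonal path. Donoho and Tsaig proved that, for a $d\times n$ matrix of coherence $\mu$, it reaches a $k$-sparse solution in $k$ steps whenever $k\le(\mu^{-1}+1)/2$. For $n\ge2d$, this permits only $k=O(\sqrt d)$.

We prove that the $k$-step property holds with high probability up to $k=(1-\epsilon)\mu^{-2}/(2\log n)$, and that the constant 2 is optimal. The matrix is deterministic. The coefficients must have independent random signs and smoothly distributed amplitudes of limited dynamic range. The supporting columns must be well conditioned, in a norm that depends on the amplitude law.

On a random support, it suffices that $\mu\le c/\log n$ and $k\le cn/(\|A\|^2\log n)$. This covers Gaussian, Laplace and Student coefficients, and prescribed amplitudes smoothed by logistic multiplicative noise of any fixed positive size. For the last two ensembles, in tight frames with $\mu=o(1/\log n)$ and $d/n\to\delta\in(0,1)$, there is a sharp transition at $k=d/(2(1-\delta)\log n)$. An example shows that the results for general matrices are false for coefficients exactly equal to $\pm1$.

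**Key Words and Phrases:** LASSO. LARS. Homotopy Methods. Mutual Coherence. Tight Frames. Phase Transitions.

## 1 Introduction

Let $A$ be a real $d\times n$ matrix with unit-length columns $a_j$. We observe $y=A\alpha_0$, where $\alpha_0$ has support $S$ of size $k$, and we solve

$$(P_1)\qquad \min_x\|x\|_1\ \text{ subject to }\ y=Ax.$$

The HOMOTOPY algorithm [12, 7] does this by tracking the minimizer $x_\lambda$ of

$$(D_\lambda)\qquad \min_x\ \|y-Ax\|_2^2/2+\lambda\|x\|_1$$

as $\lambda$ decreases to zero. Each step inserts a term into the active set or removes one.

### 1.1 The k-Step Solution Property

HOMOTOPY has the *$k$-step solution property* if it stops at $\alpha_0$ after $k$ steps. It then inserts only terms of $S$ and never removes one. These two requirements are called *correct term selection* and *sign agreement*.

Let $\mu=\max_{i\ne j}|a_i^Ta_j|$. Theorem 1 of Donoho and Tsaig [4] establishes the property for every $\alpha_0$ with

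$$k\le(\mu^{-1}+1)/2.\tag{1.1}$$

No larger bound holds for all matrices and signals, since $\mu^{-1}+1$ unit vectors with inner products $-\mu$ sum to zero. Yet the simulations in [4] show $k$-step behavior on random problems far beyond (1.1). We prove that suitable randomness in the signal alone produces this behavior.

### 1.2 Main Results

Write $\alpha_0(i)=s_ib_i$ for $i\in S$. Throughout, the signs $s_i$ are independent and uniform on $\{\pm1\}$. The amplitudes $b_i>0$ are independent of each other and of the signs.

**Definition 1** *Let $\omega(b)=K(1+b)^\gamma$, where $K\ge1$ and $0\le\gamma\le1$. An amplitude $b$ is* $\omega$-regular *if $\log b$ has a positive $C^4$ density $f\le K^2$, and both $\psi=f$ and $\psi(t)=\bar F(t)=\mathbb P(\log b\ge t)$ satisfy*

$$|\psi^{(q)}(t)|\le\omega(e^t)^{2q}\,\psi(t),\qquad q=1,\dots,4.$$

Each of the following four coefficient ensembles is regular for a suitable $K$.

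- GAUSS: iid standard normal, with $\gamma=1$.
- LAPLACE: iid standard Laplace, with $\gamma=1/2$.
- STUDENT: iid Student with fixed degrees of freedom, Cauchy included, with $\gamma=0$.
- SMOOTH$_\eta$: $b_i=\bar b_ie^{\eta\xi_i}$, with $\gamma=0$. Here $\eta\in(0,1]$ is fixed and the $\xi_i$ are iid standard logistic. The $\bar b_i>0$ are arbitrary subject to $\max_i|\log\bar b_i|\le n^{o(1)}$.

For GAUSS, $f^{(q)}/f$ is a polynomial of degree $q$ in $b^2$, and $f/\bar F\le C(1+b^2)$. For LAPLACE, $f=be^{-b}$ and $\bar F=e^{-b}$. In the last two cases $f^{(q)}/f$ is bounded, and the bounds pass to $\bar F(t)=\int_0^\infty f(t+z)\,dz$. In all four cases, $\max_i|\log b_i|\le n^{o(1)}$ with probability tending to one.

#### 1.2.1 Incoherent Systems

Let $\Gamma=A^TA-\mathrm{Id}$ and $E=\Gamma_{SS}$. Let $g_j\in\mathbf R^S$ be the restriction to $S$ of the $j$-th column of $\Gamma$. Put

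$$\sigma=\max_{j\le n}\|g_j\|,\qquad\theta=\|E\|,\qquad\vartheta=\big\|\operatorname{diag}(\omega(b_i))\,E\,\operatorname{diag}(\omega(b_i))\big\|.$$

Unmarked norms are Euclidean or spectral. We always have $\sigma^2\le k\mu^2$ and $\theta\le\vartheta$. When $\gamma=0$, the quantity $\vartheta=K^2\theta$ is not random.

**Theorem 1** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ with the following property. Fix $A$ and $S$, and suppose that*

$$k\le(1-\epsilon)\frac{\mu^{-2}}{2\log n},\qquad\text{or more generally that}\qquad\sigma^2\le\frac{1-\epsilon}{2\log n}.\tag{1.2}$$

*Let the amplitudes be $\omega$-regular, and let $T\ge1$. Then the $k$-step solution property fails with probability at most*

$$C_\epsilon K^2Tn^{-\epsilon/2}+\mathbb P(\vartheta>c_\epsilon)+\mathbb P\big(\max_i|\log b_i|>T\big).$$

Some conditioning hypothesis is needed, since (1.2) allows the columns of $A_S$ to be dependent.

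#### 1.2.2 Random Supports

On most supports, the conditioning follows from bounds on $\mu$ and $\|A\|$. Limits are taken as $n\to\infty$.

**Theorem 2** *For each of the four ensembles there is $c>0$ with the following property. If $S$ is a uniformly random $k$-set and*

$$\mu\le\frac c{\log n},\qquad k\le\frac{c\,n}{\|A\|^2\log n},\tag{1.3}$$

*then the $k$-step solution property holds with probability tending to one.*

Random signs alone do not suffice.

**Proposition 1** *There are matrices and sparsities with $k\mu^2\log n\to0$ that satisfy (1.3) eventually for every $c>0$, and for which the following holds. With a uniformly random support and coefficients $\pm1$, we have $\theta\to0$, yet the $k$-step solution property fails with probability tending to one.*

#### 1.2.3 Tight Frames

**Theorem 3** *Suppose that $d/n\to\delta\in[0,1)$, $\|(d/n)AA^T-\mathrm{Id}\|\to0$ and $\mu\log n\to0$. Let $S$ be a uniformly random $k$-set, fix $\epsilon\in(0,1)$, and put*

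$$k_*=\frac d{2(1-\delta)\log n}.$$

*(a) For* STUDENT *or* SMOOTH$_\eta$ *coefficients and $k\le(1-\epsilon)k_*$, the $k$-step solution property holds with probability tending to one.*

*(b) Suppose that $(1+\epsilon)k_*\le k\le d$, and that either $\delta>0$ or $k=O(k_*)$. Then, for any amplitudes, this probability tends to zero.*

Equiangular tight frames with $n=2d$ exist for infinitely many $d$ [15], and they have $\mu^{-2}=n-1$. For these, $k_*\sim\mu^{-2}/(2\log n)$. Also $\theta\to0$ in probability when $k=O(k_*)$, by Lemma 7 below. Hence the constant 2 in (1.2) cannot be reduced.

### 1.3 An Illustration: Partial Orthogonal Matrices

Fix $\delta\in(0,1)$. Take $d\sim\delta n$ random rows of a Hadamard or Haar orthogonal matrix, or the sine and cosine rows at $d/2$ random frequencies in $(0,n/2)$. Normalize the columns. Standard concentration bounds give asymptotic tightness and $\mu=O(\sqrt{\log n/d})$, with probability tending to one. Theorems 2 and 3 therefore apply.

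Empirical Finding 2 of [4] reports, for such matrices, a $k$-step threshold proportional to $d$ and well above $d/(2\log n)$. Theorem 3(b) shows that proportionality cannot persist as $n\to\infty$ when the signs are random. For GAUSS coefficients, the threshold has order $d/\log n$. There is nevertheless a gain over $d/(2\log n)$: for the ensembles of Theorem 3(a), it is exactly the factor $1/(1-\delta)$.

### 1.4 Relation to Earlier Work

- *Few Steps.* Efron et al. [7] and Duan et al. [6] exclude removals under positive cone and diagonal dominance conditions, for matrices of full column rank. For Gaussian matrices, Su [16] excludes removals among the first $c\sqrt{d/\log n}$ selections. We know of no earlier guarantee, for general fixed incoherent matrices, that HOMOTOPY stops in $k$ steps beyond the square-root scale.

- *Recovery at One Penalty.* Conditions (1.3) are those of Candès and Plan [2], who build on Tropp [17] and prove sign recovery at a single $\lambda$. Theorem 2 controls the entire noiseless path under the same conditions, at the price of an assumption on the amplitude law. For Gaussian matrices, the threshold $d/(2\log n)$ for sign recovery is due to Wainwright [19]; see also [5]. Theorem 3(b), included to show sharpness, uses the same obstruction: failure of Fuchs's condition [8].

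- *Average and Smoothed Analysis.* Schnass [13] passes the square-root scale for Orthogonal Matching Pursuit when the coefficients decay. The HOMOTOPY path can be exponentially long [11]. Random perturbation of the matrix gives polynomial bounds on its length [10, 14].

- *Tools.* The use of the LASSO optimality conditions as a change of variables appears in Zhou [20]. We use a multiplicative change of variables whose Jacobian does not depend on the signs, and combine it with a spectral gap theorem of Anari et al. [1]. Our crossing counts follow the classical Kac–Rice idea, which [14] also applies to this path. Section 5 adapts the method of [17, 3].

### 1.5 Contents

Section 2 describes the path. The main difficulty is that the active set depends on the signs. Section 3 shows that the signs remain subgaussian when we condition on data that determine the active set. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, and Section 7 proves Proposition 1.

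## 2 The Homotopy Path

In Sections 2–4 we assume $\theta\le1/3$. Let $G=\mathrm{Id}+E=A_S^TA_S$ and $\Sigma=\operatorname{diag}(s)$. For $\lambda>0$, consider the system

$$u=\min(b,r),\qquad r=\lambda\mathbf 1-\Sigma E\Sigma u\tag{2.1}$$

in $\mathbf R^S$, with the minimum taken coordinatewise. This is the fixed-point equation of a $\theta$-contraction. It has a unique solution, which is continuous in $(\lambda,b)$. Set

$$h=\Sigma u,\qquad I=I(\lambda)=\{i\in S:b_i\ge r_i\},\qquad J=S\setminus I.$$

Our candidate for $x_\lambda$ is $\alpha_0-h$, extended by zero off $S$. From (2.1),

$$h_J=\alpha_0(J),\qquad G_{II}h_I=\lambda s_I-G_{IJ}\alpha_0(J).\tag{2.2}$$

A given set $I$ occurs exactly when certain affine inequalities in $\lambda$ hold. It therefore occurs on an interval, and $h$ has finitely many affine pieces.

For $j\le n$ and $i\in S$, define

$$Y_j=g_j^Th/\lambda,\qquad Z_j=g_j(I)^TG_{II}^{-1}s_I,\qquad\rho_i=r_i/\lambda=1-s_iY_i.$$

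Except at finitely many values of $\lambda$,

$$\lambda\frac{dY_j}{d\lambda}=Z_j-Y_j,\qquad\frac{dr_i}{d\lambda}=1-s_iZ_i.\tag{2.3}$$

**Lemma 1** *For almost every $b$, the $k$-step solution property follows from these two conditions:*

*(i) $|Y_j(\lambda)|<1$ for all $j\le n$ and $\lambda>0$;*

*(ii) $I(\lambda'')\subseteq I(\lambda')$ whenever $\lambda'<\lambda''$.*

**Proof.** Let $x$ be the candidate, and let $c=A^TA_Sh$ be its vector of residual correlations. By (i), $0<r_i<2\lambda$. There are three cases.

- For $i\in I$, we have $s_ic(i)=\lambda$ and $s_ix(i)=b_i-r_i\ge0$.
- For $i\in J$, we have $x(i)=0$ and $s_ic(i)=\lambda-(r_i-b_i)\in(-\lambda,\lambda)$.
- For $j\notin S$, we have $|c(j)|=\lambda|Y_j|<\lambda$.

These are the optimality conditions for $(D_\lambda)$. All minimizers have the same residual, so all are supported in $I$. Since $A_S$ is injective, $x$ is the only minimizer.

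For large $\lambda$, $I=\emptyset$. For small $\lambda$, $I=S$ and $h=\lambda G^{-1}s\to0$. By (ii), each $i\in S$ lies in $I$ on an interval $(0,\lambda_i]$, with $r_i(\lambda_i)=b_i$.

It remains to exclude ties. For fixed $I$ and $s$, (2.2) gives $b-r=Mb-\lambda z$, where $M$ and $z$ are fixed and $\|M-\mathrm{Id}\|\le\theta/(1-\theta)<1$. Thus $M$ is invertible. For almost every $b$, and all $I$ and $s$, no coordinate of this affine function vanishes identically, and no two vanish at the same $\lambda$. So the $\lambda_i$ are distinct.

If $b_i=r_i$ at some $\lambda<\lambda_i$, then $I$ is constant near that $\lambda$. The function $b_i-r_i$ is affine and nonnegative there, so it vanishes identically, which was excluded. Hence the path consists of exactly $k$ insertions and ends at $\alpha_0$. □

## 3 The Signs Along the Path

In this section $\lambda$ is fixed.

### 3.1 A Change of Variables

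Write $\{\rho>0\}$ for the event that every $\rho_i$ is positive. On this event, put

$$D_i=\min(1,b_i/r_i)\in(0,1].$$

Then $I=\{i:D_i=1\}$. Regard $D$ also as a diagonal matrix, and let $R=(\mathrm{Id}+ED)^{-1}$. We have $\|R\|\le1/(1-\theta)$ and $\|R-\mathrm{Id}\|\le1/2$.

With $v=\Sigma\rho$, equation (2.1) reads $h=\lambda Dv$ and $v=s-EDv$. Therefore

$$\rho_i=s_i(Rs)_i,\qquad Y_j=g_j^TDRs,\qquad Z_j=g_j(I)^TG_{II}^{-1}s_I.\tag{3.1}$$

We use (3.1) to define $\rho,Y,Z$ for all $(D,s)\in(0,1]^S\times\{\pm1\}^S$. The identity $\rho_i=1-s_iY_i$ remains valid. For fixed $D$, both $Y_j$ and $Z_j$ are linear forms in $s$, with coefficient norm at most $\sigma/(1-\theta)$.

Define a measure $\mathsf m$ on $(0,1]^S$ as follows. On the face where $\{i:D_i=1\}=I$, let

$$\mathsf m(dD)=2^{-k}|\det R_{JJ}|\prod_{i\in J}\frac{dD_i}{D_i}.$$

On that face, let $\psi_i=\bar F_i$ for $i\in I$ and $\psi_i=f_i$ for $i\in J$. Here $f_i$ and $\bar F_i$ are the functions of Definition 1 for $b_i$.

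**Lemma 2** *For every measurable $\Phi\ge0$,*

$$\mathbb E\big[1_{\{\rho>0\}}\Phi(D,s)\big]=\int\sum_{s:\,\rho(D,s)>0}\Phi(D,s)\prod_{i\in S}\psi_i\big(\log(\lambda D_i\rho_i)\big)\,\mathsf m(dD).$$

**Proof.** Fix $s$ and $I$. When $\rho(D,s)>0$, the amplitudes that produce $D$ are exactly those with

$$b_i=\lambda D_i\rho_i\quad(i\in J),\qquad b_i\ge\lambda\rho_i\quad(i\in I).$$

Necessity follows from (3.1). Conversely, for such amplitudes $u=\lambda D\rho$ solves (2.1).

The map $D_J\mapsto b_J$ is injective on the open set where $\rho>0$. Indeed, two preimages, completed by a sufficiently large $b_I$, would give two solutions of (2.1).

Differentiating $v=Rs$ and using $RED=\mathrm{Id}-R$, we get $\partial v/\partial\log D_l=(R-\mathrm{Id})e_lv_l$. Hence

$$\frac{\partial\log b_i}{\partial\log D_l}=\frac{R_{il}\,v_l}{v_i},\qquad i,l\in J.$$

This matrix is similar to $R_{JJ}$. Its determinant is therefore nonzero and independent of $s$. Integrate out $b_I$, change variables in $\log b_J$, and sum over $s$ and $I$. □

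### 3.2 A Subgaussian Inequality

We use the following result [1, Theorem 2(1)]. Let $\nu\propto e^H$ be a probability measure on $\{\pm1\}^k$. Suppose that the Hessian of the multilinear extension of $H$ has norm at most $\beta$ at every vertex. If $\beta$ is below an absolute constant, then every function $\varphi$ satisfies

$$\operatorname{Var}_\nu\varphi\le(1+C\beta)\sum_l\mathbb E_\nu\operatorname{Var}_\nu(\varphi\mid s_i,\ i\ne l),\tag{3.2}$$

where $C$ is absolute.

**Lemma 3** *There are absolute constants $\beta_0,C>0$ with the following property. Let $B$ have zero diagonal and $\|B\|\le\beta\le\beta_0$. Let $V_i\in C^4(\mathbf R)$ satisfy $|V_i^{(q)}|\le1$ for $q=1,\dots,4$. Put $H(s)=\sum_iV_i(s_i(Bs)_i)$ and $\nu\propto e^H$. Then for every $w$,*

$$\mathbb E_\nu e^{w^Ts}\le\exp\big((1+C\beta)\|w\|^2/2\big).$$

**Proof.** Fix $s$, and let superscripts denote sign flips. The Hessian has zero diagonal. For $l\ne m$, its entry is $s_ls_m/4$ times

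$$H(s^{lm})-H(s^l)-H(s^m)+H(s).\tag{3.3}$$

Put $t_i=s_i(Bs)_i$ and $W_{il}=-2s_iB_{il}s_l$, so that $\|W\|\le2\beta$. Flipping $s_l$ adds $W_{il}$ to $t_i$ for $i\ne l$, and negates $t_l$.

Let $Q_{il}=W_{il}^2$. The row and column sums of $Q$ are at most $4\beta^2$. By Schur's test, any matrix with entries $O(Q_{il})$ has norm $O(\beta^2)$.

The term $i=l$ contributes to (3.3) the amount

$$V_l(-t_l-W_{lm})-V_l(-t_l)-V_l(t_l+W_{lm})+V_l(t_l)=-\big(V_l'(-t_l)+V_l'(t_l)\big)W_{lm}+O(Q_{lm}).$$

This matrix has norm $O(\beta)$. The term $i=m$ contributes its transpose.

Every other $i$ contributes

$$\int_0^{W_{il}}\!\!\int_0^{W_{im}}V_i''(t_i+z+z')\,dz'\,dz.$$

This integral vanishes for $i\in\{l,m\}$, so we may sum it over all $i$. The integrand equals

$$V_i''(t_i+z)+V_i''(t_i+z')-V_i''(t_i)+O(|zz'|).$$

Put $P_{il}=V_i'(t_i+W_{il})-V_i'(t_i)$. Since $P_{il}=V_i''(t_i)W_{il}+O(Q_{il})$, we have $\|P\|=O(\beta)$. The sum over $i$ is

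$$\big(P^TW+W^TP-W^T\operatorname{diag}(V_i''(t_i))W\big)_{lm}+O\big((Q^TQ)_{lm}\big).$$

Deleting the diagonal of a matrix at most doubles its norm, so these terms have norm $O(\beta^2)$. Thus the Hessian has norm $O(\beta)$.

Adding $z\,w^Ts$ to $H$ leaves the Hessian unchanged. Apply (3.2) to the tilted measure, with $\varphi=w^Ts$. It gives

$$\frac{d^2}{dz^2}\log\mathbb E_\nu e^{zw^Ts}\le(1+C\beta)\|w\|^2.$$

The first derivative vanishes at $z=0$, because $H$ is even. Integrating twice completes the proof. □

### 3.3 The Conditional Tail Bound

Assume the hypotheses of Theorem 1. Put $\tau=\epsilon/14$ and $\pi_n=n^{-1-\epsilon/2}$. We will choose $c_\epsilon\le\tau$. The theorem is trivial if $\theta>c_\epsilon$, so we assume $\theta\le\tau$. By enlarging $C_\epsilon$, we may also assume that $n$ is large in terms of $\epsilon$.

Let $\bar v=(1+\tau)\sigma^2/(1-\tau)^2$, so that $\bar v\le1$. By (1.2),

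$$\frac{(1-2\tau)^2}{2\bar v}\ge\frac{1-7\tau}{1-\epsilon}\log n\ge\log\frac1{\pi_n}.\tag{3.4}$$

Define

$$\mathcal G_\lambda=\Big\{\vartheta\le c_\epsilon,\ \max_{i\in S}|Y_i|\le1-\tau\Big\},\qquad X_j=1_{\{|Y_j|\ge1-2\tau\}}+(|Z_j|-1)_+.$$

On $\mathcal G_\lambda$, every $\rho_i$ lies in $[\tau,2]$.

**Lemma 4** *If $c_\epsilon$ is small enough in terms of $\epsilon$ alone, then for all $\lambda>0$, $j\le n$ and measurable $\Psi\ge0$,*

$$\mathbb E\big[1_{\mathcal G_\lambda}\Psi(D)X_j\big]\le8\pi_n\,\mathbb E\big[1_{\{\rho>0\}}\Psi(D)\big].$$

**Proof.** The function $\omega$ is nondecreasing, and $\omega(tb)\le t\omega(b)$ for $t\ge1$. Let $\Omega=\operatorname{diag}(\omega(\lambda D_i))$. Call $D$ *admissible* if $\|\Omega E\Omega\|\le c_\epsilon/\tau^2$. On $\mathcal G_\lambda$ we have $\lambda D_i\le b_i/\tau$, so $D$ is admissible.

Fix an admissible $D$. Choose a smooth $\chi:\mathbf R\to[\tau/2,3]$, depending only on $\tau$, with bounded derivatives and with $\chi(z)=z$ on $[\tau,2]$. Define

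$$U_i(z)=\log\psi_i\big(\log(\lambda D_i\chi(z))\big),\qquad H_D(s)=\sum_iU_i(\rho_i(D,s)),\qquad\nu_D\propto e^{H_D}.$$

Definition 1 and the chain rule give $|U_i^{(q)}|\le\Lambda_i^q$ for $q=1,\dots,4$, where $\Lambda=C_\tau\Omega^2$ and $C_\tau$ depends only on $\tau$.

Thus $H_D$ has the form of Lemma 3. We take $V_i(t)=U_i(R_{ii}+t/\Lambda_i)$, and we take for $B$ the off-diagonal part of $\Lambda(R-\mathrm{Id})=-\Lambda EDR$.

Since $\|\Omega\|\le\omega(\lambda)$ and $\|\Omega^{-1}D\|\le1/\omega(\lambda)$,

$$\|\Omega^2ED\|=\|\Omega(\Omega E\Omega)\Omega^{-1}D\|\le c_\epsilon/\tau^2.$$

Hence $\|B\|\le3C_\tau c_\epsilon/\tau^2$. Choose $c_\epsilon$ so small that Lemma 3 applies with factor at most $1+\tau$.

Under $\nu_D$, each of $|Y_j|$ and $|Z_j|$ is then at least $t$ with probability at most $2e^{-t^2/(2\bar v)}$. By (3.4), $\mathbb E_{\nu_D}X_j\le4\pi_n$. Also, the set

$$\mathcal S_D=\{s:\max_{i\in S}|Y_i(D,s)|\le1-\tau\}$$

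has $\nu_D$-measure at least $1-2k\pi_n\ge1/2$. Therefore

$$\sum_{s\in\mathcal S_D}X_je^{H_D(s)}\le4\pi_n\sum_se^{H_D(s)}\le8\pi_n\sum_{s\in\mathcal S_D}e^{H_D(s)}.$$

On $\mathcal S_D$ we have $\rho>0$, and $e^{H_D}$ equals the product in Lemma 2. Multiply by $\Psi(D)$, integrate against $\mathsf m$ over admissible $D$, and apply Lemma 2 to both sides. □

## 4 Fast Solution on a Fixed Support

Let $\mathcal E=\{\vartheta\le c_\epsilon,\ \max_i|\log b_i|\le T\}$. Put $\lambda_-=e^{-T}/2$ and $\lambda_+=e^T/\tau$, so that $\log(\lambda_+/\lambda_-)\le C_\epsilon T$.

### 4.1 Correct Term Selection

Let $\mathcal C$ be the event that all of the following hold:

- $|Y_j(\lambda)|<1-\tau$ for all $j$ and $\lambda$;
- $I(\lambda)=S$ for $\lambda\le\lambda_-$;
- $I(\lambda)=\emptyset$ for $\lambda\ge\lambda_+$.

**Lemma 5** $\mathbb P(\mathcal E\setminus\mathcal C)\le C_\epsilon Tn\pi_n$.

**Proof.** By Hoeffding's inequality and (3.4), $\max_j|g_j^TG^{-1}s|<1-2\tau$ except with probability $2n\pi_n$. Assume this bound and $\mathcal E$.

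Since $G^{-1}s=s-EG^{-1}s$, we have $\|G^{-1}s\|_\infty<2$. For $\lambda\le\lambda_-$, the solution of (2.1) is therefore $h=\lambda G^{-1}s$. In that range $I=S$ and $|Y_j|<1-2\tau$.

Suppose that $\max_j|Y_j|$ first reaches $1-\tau$ at some $\lambda^*\le\lambda_+$. Then $\mathcal G_\lambda$ holds up to $\lambda^*$, and some $|Y_j|$ has risen from $1-2\tau$ to $1-\tau$. Up to $\lambda^*$ we also have $|Z_j-Y_j|\le2+(|Z_j|-1)_+$. So (2.3) gives

$$\tau\le2\sum_j\int_{\lambda_-}^{\lambda_+}1_{\mathcal G_\lambda}X_j\,\frac{d\lambda}\lambda.$$

By Markov's inequality and Lemma 4 with $\Psi=1$, this has probability at most $C_\epsilon Tn\pi_n$.

Otherwise, $r_i(\lambda_+)>\tau\lambda_+\ge b_i$ for every $i$. Then $u=b$ and $I=\emptyset$ for all $\lambda\ge\lambda_+$, and each $|Y_j|$ is nonincreasing there. Thus $\mathcal C$ holds. □

### 4.2 Sign Agreement

For $i\in S$, let $\mathcal R_i$ be the event that $i\in I(\lambda'')\setminus I(\lambda')$ for some $\lambda'<\lambda''$.

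**Lemma 6** $\mathbb P(\mathcal E\cap\mathcal C\cap\mathcal R_i)\le C_\epsilon K^2T\pi_n$.

**Proof.** On this event, $\mathcal G_\lambda$ holds for all $\lambda$. The continuous, piecewise smooth function $\log D_i(\lambda)$ rises from a negative value to zero within $[\lambda_-,\lambda_+]$. Where $D_i<1$, its derivative is

$$\frac{s_iZ_i-1}{\lambda\rho_i}\le\frac{X_i}{\tau\lambda}.$$

For all sufficiently small $\zeta>0$, it follows that

$$1\le\frac1{\tau\zeta}\int_{\lambda_-}^{\lambda_+}1_{\mathcal G_\lambda}1_{\{e^{-\zeta}<D_i<1\}}X_i\,\frac{d\lambda}\lambda.$$

By Fatou's lemma and Lemma 4, the probability of the event is at most

$$\liminf_{\zeta\downarrow0}\frac{8\pi_n}{\tau\zeta}\int_{\lambda_-}^{\lambda_+}\mathbb P\big(0<r_i-b_i<(e^\zeta-1)b_i\big)\,\frac{d\lambda}\lambda.\tag{4.1}$$

Fix $\lambda$, $s$ and all amplitudes except $b_i$. By (2.1), changing $b_i$ by $z$ changes $u$ by at most $|z|/(1-\theta)$ in norm. It therefore changes $r_i$ by at most $|z|/2$.

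If two values $b_i<b_i'$ both satisfy the inequalities in (4.1), then $(b_i'-b_i)/2\le(e^\zeta-1)b_i$. For $\zeta\le1$, this confines $\log b_i$ to an interval of length $4\zeta$. The probability in (4.1) is thus at most $4K^2\zeta$, and the lemma follows. □

### 4.3 Proof of Theorem 1

On $\mathcal C\setminus\bigcup_i\mathcal R_i$, both conditions of Lemma 1 hold. The amplitudes have a joint density, so the exceptional set of that lemma has probability zero. By Lemmas 5 and 6, the failure probability is at most $\mathbb P(\mathcal E^c)+C_\epsilon K^2Tn\pi_n$. Since $n\pi_n=n^{-\epsilon/2}$, the theorem follows. □

## 5 Fast Solution on Random Supports

Write $L=\log n$, $p=k/n$ and $\kappa=p\|A\|^2L$.

**Lemma 7** *Let $S$ be a uniformly random $k$-set. With probability tending to one:*

*(a) $|g_j^Tg_l-p(\Gamma^2)_{jl}|\le C(\mu\sqrt\kappa+\mu^2L)$ for all $j,l$, and hence $\sigma^2L\le C(\kappa+\mu^2L^2)$;*

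*(b) $\vartheta^2\le C(\kappa+\kappa^2+\mu^2L^2)$ for each of the four ensembles, with $C$ depending on the ensemble.*

*Moreover, if $\kappa$ and $\mu L$ stay bounded, then $\theta\to0$ in probability.*

**Proof.** Let indices belong to $S$ independently with probability $p$. The most likely value of $|S|$ is $k$, so conditioning on it multiplies probabilities by at most $n+1$. It therefore suffices to obtain failure probabilities $O(n^{-2})$ in this model.

Note that $\|\Gamma\|\le\|A\|^2$ and $\|\Gamma e_j\|\le\|A\|$. The sum $g_j^Tg_l=\sum_i1_{\{i\in S\}}\Gamma_{ij}\Gamma_{il}$ has terms bounded by $\mu^2$ and variance at most $p\mu^2\|A\|^2$. Bernstein's inequality and a union bound give (a).

For the rest, let $\Delta$ be an $n\times n$ diagonal matrix with iid entries. Put $\phi(t)=\mathbb Ee^{t\Delta_1^2}-1$, and write $[X]=(\mathbb E|X|^L)^{1/L}$. For independent symmetric matrices $N_i$ and $t>0$, Theorem 3.6 of [18] states that

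$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iN_i\Big)\ge z\Big)\le e^{-tz}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{tN_i}\Big).$$

Let $M$ be a fixed matrix with rows $m_1,\dots,m_n$ and at most $n$ columns, and let $m_*=\max_i\|m_i\|$. Take $N_i=\Delta_i^2m_im_i^T/m_*^2$. Convexity gives $\log\mathbb Ee^{tN_i}\preceq\phi(t)m_im_i^T/m_*^2$. Hence

$$\mathbb P\big(t\|\Delta M\|^2\ge\phi(t)\|M\|^2+m_*^2(L+z)\big)\le e^{-z},$$

and so

$$\big[\|\Delta M\|^2\big]\le\big(\phi(t)\|M\|^2+2Lm_*^2\big)/t.\tag{5.1}$$

Let $\Delta'$ be an independent copy of $\Delta$. Since $\Gamma$ has zero diagonal, $\Delta\Gamma\Delta$ is four times the average of $\Pi\Delta\Gamma\Delta(\mathrm{Id}-\Pi)$ over all coordinate projections $\Pi$. Each such block has the law of the corresponding block of $\Delta\Gamma\Delta'$. Thus $[\|\Delta\Gamma\Delta\|^2]\le16[\|\Delta\Gamma\Delta'\|^2]$.

Apply (5.1) conditionally to $M=\Gamma\Delta'$, with parameter $t_1$. Then apply it to $\|\Delta'\Gamma\|^2$ with parameter $t_2$, and to each $\|\Delta'\Gamma e_j\|^2$ with parameter $t_3$. The maximum over $j$ costs a factor $n^{1/L}=e$. We obtain

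$$\big[\|\Delta\Gamma\Delta\|^2\big]\le\frac C{t_1}\left(\phi(t_1)\frac{\phi(t_2)\|A\|^4+L\|A\|^2}{t_2}+L\,\frac{\phi(t_3)\|A\|^2+L\mu^2}{t_3}\right).\tag{5.2}$$

By Markov's inequality, $\|\Delta\Gamma\Delta\|^2$ exceeds $e^2$ times this bound with probability at most $n^{-2}$.

For (b), take $\Delta_i=1_{\{i\in S\}}\omega(b_i)$. These are iid in each ensemble, since $\omega$ is constant for SMOOTH$_\eta$. Choose a constant $t_0>0$ with $\mathbb Ee^{t_0\omega(b_i)^2}\le2$, so that $\phi(t_0)\le p$. Then use $t_1=t_2=t_3=t_0$.

For the last claim, take $\Delta_i=1_{\{i\in S\}}$, so that $\phi(t)\le pe^t$. With $t_3=1$, $t_2=\log L$ and $t_1=\log t_2$, the right side of (5.2) is $O(1/t_1)\to0$. □

**Proof of Theorem 2.** Under (1.3), $\kappa\le c$ and $\mu L\le c$. For small $c$, Lemma 7 gives $\sigma^2\le1/(4L)$ and $\vartheta\le c_{1/2}$ with probability tending to one. Apply Theorem 1 conditionally on $S$, with $\epsilon=1/2$ and $T=n^{1/8}$, and average over $S$. □

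## 6 The Phase Transition for Tight Frames

Assume the hypotheses of Theorem 3, and write $AA^T=(n/d)(\mathrm{Id}+\Xi)$, where $\|\Xi\|\to0$. Then

$$\Gamma^2=(n/d-2)A^TA+\mathrm{Id}+(n/d)A^T\Xi A.$$

Put $\bar\sigma^2=(1-\delta)k/d=k/(2k_*L)$. Since $\kappa\sim kL/d$ and $\mu L\to0$, Lemma 7(a) gives, with probability tending to one,

$$g_j^Tg_l=\bar\sigma^21_{\{j=l\}}+o(\bar\sigma^2+1/L)\quad\text{uniformly in }j,l.\tag{6.1}$$

### 6.1 Proof of Theorem 3(a)

By (6.1), $\sigma^2\le(1-\epsilon/2)/(2L)$ with probability tending to one. By Lemma 7, $\vartheta=K^2\theta\to0$ in probability. Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$, and with $T=n^{\epsilon/8}$. □

### 6.2 Proof of Theorem 3(b)

Let $w_j=G^+g_j$, where $G^+$ is the pseudoinverse of $G=A_S^TA_S$. On the last segment of a $k$-step path, $h=(\alpha_0-x_\lambda)_S$ satisfies $Gh=\lambda s$. For $j\notin S$, the vector $g_j$ lies in the range of $G$, so the residual correlation is $g_j^Th=\lambda w_j^Ts$. The $k$-step property therefore implies Fuchs's condition

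$$\max_{j\notin S}|w_j^Ts|\le1.\tag{6.2}$$

We show that (6.2) has vanishing probability. Passing to subsequences, assume that $k/k_*\to\kappa_0\in(1,\infty]$. Condition on supports that satisfy (6.1), and also $\theta\to0$ if $\kappa_0<\infty$. The number $N=n-k$ has order $n$.

**Case $\kappa_0<\infty$.** Here $\max_{j\notin S}\|w_j-g_j\|=o(L^{-1/2})$. By Hoeffding's inequality, replacing $w_j$ by $g_j$ changes the maximum in (6.2) by $o(1)$ in probability. Let $\mathcal M=\max_{j\notin S}|g_j^Ts|$, and fix $1<z<\sqrt{\kappa_0}$.

Kolmogorov's lower bound [9, Lemma 8.1] states that

$$\mathbb P(g^Ts>z)\ge\exp\big(-(1+o(1))z^2/(2\|g\|^2)\big)$$

when $z/\|g\|\to\infty$ and $z\|g\|_\infty/\|g\|^2\to0$. It applies to each $g_j$, since $\mu L\to0$. Together with Hoeffding's inequality for $(g_j+g_l)^Ts$, it gives

$$\mathbb P(g_j^Ts>z)\ge n^{-z^2/\kappa_0-o(1)},\qquad\mathbb P(g_j^Ts>z,\ g_l^Ts>z)\le n^{-2z^2/\kappa_0+o(1)}\quad(j\ne l).$$

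The second moment method yields $\mathbb P(\mathcal M>z)\ge n^{-o(1)}$.

Talagrand's inequality [9, Theorem 4.7] gives

$$\mathbb P(|\mathcal M-\operatorname{med}\mathcal M|>t)\le4e^{-t^2/(8\sigma^2)}.$$

For fixed $t>0$, this is polynomially small in $n$. Hence $\liminf\operatorname{med}\mathcal M\ge z$, and $\mathcal M\ge z-o(1)$ in probability. So (6.2) fails with probability tending to one.

**Case $\kappa_0=\infty$.** Now $\delta>0$, so $\|A\|=O(1)$. Also $\bar\sigma^2L\to\infty$. Choose $t=t_n$ with $t\bar\sigma^2\to\infty$ and $t^2\bar\sigma^2=o(L)$. Then $t=o(L)$ and $t\mu\to0$.

For $j\notin S$, let $\mathbb P_j$ be the product law on signs with mean vector $tg_j$. The $\chi^2$-divergence of $N^{-1}\sum_{j\notin S}\mathbb P_j$ from the uniform law is

$$\frac1{N^2}\sum_{j,l\notin S}\prod_i\big(1+t^2g_j(i)g_l(i)\big)-1\le\frac{t^2e^{t^2\sigma^2}}{N^2}\sum_{j,l\notin S}|g_j^Tg_l|\le\frac{t^2e^{t^2\sigma^2}\|\Gamma\|^2}{\sqrt N}\to0.$$

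It therefore suffices to show that $\max_{j\notin S}\mathbb P_j(|w_j^Ts|\le1)\to0$.

Fix a large $Q$, and write $w=w_j$. For independent signs taking each value with probability at least $1/4$, the Kolmogorov–Rogozin inequality [21] gives

$$\mathbb P_j(|w^Ts|\le1)\le C\Big(\sum_i\min(w(i)^2,1)\Big)^{-1/2}.$$

If the sum exceeds $Q$, this is at most $C/\sqrt Q$.

Otherwise $w=w'+w''$, where $w'$ has at most $Q$ nonzeros and $\|w''\|^2\le Q$. Since $A_Sw$ is an orthogonal projection of $a_j$,

$$\sqrt{1-Q\mu}\,\|w'\|\le\|A_Sw'\|\le1+\|A\|\sqrt Q.$$

Under $\mathbb P_j$, the variance of $w^Ts$ is thus $O(Q)$. Its mean is $t\,g_j^TG^+g_j\ge t\|g_j\|^2/\|A\|^2\to\infty$. By Chebyshev's inequality, the probability is $o(1)$ uniformly in such $j$. Letting $n\to\infty$ and then $Q\to\infty$ completes the proof. □

## 7 Coefficients of Equal Amplitude

**Proof of Proposition 1.** Let $m\to\infty$ and $\mu=m^{-9/10}$. Let $\Gamma$ be $\mu$ times the adjacency matrix of $\lceil m^{2/3}\rceil$ disjoint stars, each with one hub and $m$ leaves. Then $n\sim m^{5/3}$ and $\theta\le\|\Gamma\|=m^{-2/5}$. Take $A=(\mathrm{Id}+\Gamma)^{1/2}$ and $k=\lfloor n/L^2\rfloor$. The stated conditions on $A$ and $k$ hold.

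Hypergeometric tail bounds give two facts with probability tending to one. Every star has at least $4/\mu$ leaves in $S$, and at least $m^{2/3}/(2L^2)$ hubs lie in $S$.

In a star whose hub lies in $S$, let $N_+$ and $N_-$ count the leaves in $S$ whose signs agree and disagree with that of the hub. Given $S$, the events $N_+-N_-\in\{2,3\}$ are independent across these stars. Each has probability at least $c/\sqrt m$. So one of them occurs with probability tending to one, and in that star $N_+>2/\mu$.

Suppose that the $k$-step property holds. Then $x_\lambda$ is supported in $S$, and its nonzeros have the signs $s$. The optimality conditions show that $u=\Sigma(\alpha_0-x_\lambda)_S$ solves (2.1).

This system splits over the stars. Substituting $u=1$ at the hub shows that the hub coefficient of $x_\lambda$ vanishes exactly when

$$\tilde r(\lambda)=\lambda-\mu N_+\min(1,\lambda-\mu)+\mu N_-\min(1,\lambda+\mu)\ge1.$$

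However,

$$\tilde r(1+\mu)\le1-\mu<1,\qquad\tilde r(1-\mu)\ge1-4\mu+2\mu^2N_+>1.$$

The hub coefficient is nonzero at $\lambda=1+\mu$ and zero near $\lambda=1-\mu$. A term has been removed, which is a contradiction. □

## 8 Conclusions

For random signs and regular amplitudes on a well-conditioned support, the sparsity bound for $k$-step solution rises from $(\mu^{-1}+1)/2$ to $(1-\epsilon)\mu^{-2}/(2\log n)$, with an optimal constant. For random supports in the tight frames of Theorem 3, with $0<\delta<1$, the threshold has order $d/\log n$ in all four ensembles. It equals $k_*$ asymptotically for STUDENT and SMOOTH$_\eta$.

Two questions remain. For GAUSS and LAPLACE coefficients, we have located the tight-frame threshold only up to a constant factor. Our positive results also do not cover uniform or exactly constant amplitudes. Proposition 1 rules out the constant case for general incoherent matrices, but not for partial Fourier or Hadamard matrices.
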